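\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\G}{\mathbb{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sz}[1]{\langle #1\rangle}

\title{The Average Message Complexity of Secure Summation\\ in the Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secure summation is a basic building block of the shuffle model. Each of $n$ users sends anonymous messages to an analyzer, who must learn the sum of their inputs in a group of order $q$ and, up to statistical error $2^{-\sigma}$, nothing else. Balle et al.\ (CCS 2020) and Ghazi et al.\ (EUROCRYPT 2020) showed that $O(1+(\sigma+\log q)/\log n)$ messages per user suffice. Ghazi et al.\ also proved this essentially optimal when the number of messages is fixed. In that setting, a constant number of messages cannot give negligible error.

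This paper shows that the barrier disappears when users send a random number of messages. For every finite abelian group and all $1\le\sigma\le n$, the optimal expected number of messages per user is
\[
\Theta\Bigg(1+\frac{\sigma}{\sqrt n}+\frac{\log q}{\log\big(2+\frac{\sqrt n\,\log q}{\sigma+\log q}\big)}\Bigg)\enspace.
\]
For a fixed group, $O(n)$ messages in total therefore give error $2^{-\Theta(\sqrt n)}$ instead of $n^{-\Theta(1)}$. For groups of polynomial order they give error $2^{-n^{\beta}}$ for any fixed $\beta<1/2$. For small groups and $\sigma$ between $2\log(nq)$ and $o(\sqrt{n/q^3})$ we also find the exact constant, which is $2-2/q$ messages per user. The lower bounds hold for messages of any length.
\end{abstract}

\section{Introduction}

In the shuffle model, users reach an untrusted analyzer through a channel that hides who sent which message~\cite{ikos,prochlo,erlingsson,cheu}. Much of the power of this model comes from one primitive, exact summation over a finite group with statistical security. It yields private real summation with the accuracy of the central model~\cite{bbgn,gmpv} and, through additive randomized encodings, non-interactive secure computation of general functions~\cite{hikr,begi}. Every message has to be anonymized, so the number of messages is the standard measure of cost.

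The usual protocol is due to Ishai, Kushilevitz, Ostrovsky and Sahai~\cite{ikos}. In this \emph{IKOS protocol} each user splits their input into additive shares and submits the shares to the shuffler. Balle, Bell, Gasc\'on and Nissim~\cite{bbgn} asked how much a large crowd helps to hide each user. For $n\ge19$ users, a group of order $q$ and statistical error $2^{-\sigma}$, they proved that
\begin{equation}\label{eq:bbgn}
\max\left\{4,\ \left\lceil \frac{2\sigma+\log q}{\log(n/e)}+2\right\rceil\right\}
\end{equation}
shares suffice. (Logarithms are base two.) Ghazi, Manurangsi, Pagh and Velingker~\cite{gmpv} obtained the same asymptotic bound independently. They also showed that every protocol with a fixed number of messages per user needs $\Omega(1+\sigma/\log(\sigma n)+\log q/\log n)$ of them.

These results suggest that the crowd divides the cost of security by $\log n$ and no more. In particular, negligible error would require a superlinear number of messages in total. However, the load on the shuffler and the analyzer is governed by the \emph{average} number of messages per user, and the lower bound does not address this quantity. We show that, on average, the crowd divides the cost of security by $\sqrt n$.

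\subsection{Our Contributions}

Our first contribution is a secure summation protocol in which users occasionally send long bursts of messages. The bursts are distributed so that they cancel the information leaked by ordinary additive shares. The protocol has one round, needs no setup, and always returns the exact sum. All users run the same randomizer, and the analyzer just adds the messages. For a fixed group it reaches $\sigma=\Omega(m\sqrt n)$ with $O(m)$ messages per user on average, where the IKOS protocol reaches $\sigma=\Theta(m\log n)$. The total number of messages is $O(nm)$ except with probability $2^{-\sigma}$.

Our second contribution is a matching lower bound. It assumes nothing about the message space or the analyzer, and uses only the expectation of the number of messages. Together the two results determine the average message complexity up to an absolute constant, for every finite abelian group and every error down to $2^{-n}$ (Theorem~\ref{thm:main}).

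Our third contribution concerns leading constants. For a fixed group, and security parameter ranging from $2\log(nq)$ to $o(\sqrt n)$, the optimal cost is $2-2/q+o(1)$ (Theorem~\ref{thm:small}). For example, the parity of $n$ bits can be computed with error $2^{-n^{0.49}}$ from $n+o(n)$ messages in expectation. When $q$ is polynomial in $n$ and $\sigma=n^\beta$ with $0<\beta<1/2$, the optimal cost is within $3+o(1)$ of
\[
\frac{\log q}{\log (n/\sigma^2)}
\]
(Theorem~\ref{thm:poly}). Compared with~\eqref{eq:bbgn}, the term $2\sigma$ has left the numerator, and the only price of security is that the crowd shrinks from $n$ to $n/\sigma^2$.

\subsection{Closest Prior Work}

Ghazi, Kumar, Manurangsi and Pagh~\cite{gkmp}, and the same authors with Sinha~\cite{gkmps}, studied the expected number of messages for \emph{differentially private} summation. The second paper gets close to central accuracy for real summation with $1+\tilde O(\log(1/\delta)/\sqrt n)$ expected messages. Its authors attribute their escape from the lower bound of~\cite{gmpv} to proving privacy instead of security. Our results show that security itself is available at constant average cost.

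We borrow from these works the idea of flooding the view with a P\'olya (negative binomial) number of extra messages. Flooding is not enough for our purpose, because noise of polynomial magnitude hides a shift only up to inverse polynomial statistical distance. The new ingredient is an encoding whose leakage is almost completely erased by such noise.

\subsection{Other Related Work}

P\'olya variables are used for distributed noise generation in~\cite{gx,bbgn}, and the term \emph{blanket} comes from~\cite{blanket}. Gasc\'on et al.~\cite{gascon} reduce the cost of aggregation in the shuffle model under computational assumptions. Our results are unconditional.

The square root in our bounds is related to the approximate degree of OR~\cite{ns}, whose connection with secret sharing was developed in~\cite{bivw}. It is also related to the existence of polynomials of degree $N$ with small coefficients and a zero of order $\Omega(\sqrt N)$ at one~\cite{bek}. Combining matched moments with smoothing is a standard way to prove lower bounds in estimation~\cite{wy}, and was used for that purpose in the shuffle model in~\cite{cgkm}. Here the same principle is used to build a protocol.

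Our lower bound propagates the smallness of an analytic function from a short arc. This method is due to Borwein and Erd\'elyi~\cite{be} and is familiar from trace reconstruction~\cite{dos,np}. We also use the classical averaging argument for approximate homomorphisms~\cite{kazhdan}.

\section{The Shuffle Model}

This section defines the protocols we study and the notation used to analyze them. Throughout, $n\ge2$, $\G$ is a finite abelian group of order $q\ge 2$, and $\ell=\log q$.

\subsection{Secure Exact Summation}

A protocol is a pair $(\mathcal R,\mathcal A)$. The local randomizer $\mathcal R$ maps $x\in\G$ to a random finite multi-set over a countable message space $\mathcal Y$. Users run $\mathcal R$ independently. The view $\mathcal V(\vec x)$ is the multi-set union of $\mathcal R(x_1),\dots,\mathcal R(x_n)$, and the analyzer $\mathcal A$ is applied to the view.

\begin{definition}
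A protocol is a \emph{$\sigma$-secure summation protocol} if $\mathcal A(\mathcal V(\vec x))=\sum_i x_i$ with probability one for all $\vec x\in\G^n$, and
\[
\TV(\mathcal V(\vec x),\mathcal V(\vec x'))\le 2^{-\sigma}\qquad\text{whenever }\textstyle\sum_i x_i=\sum_i x_i'\enspace.
\]
Its \emph{cost} is $\max_x\Ex|\mathcal R(x)|$. We write $m^*(n,\G,\sigma)$ for the infimum of the cost over all such protocols.
\end{definition}

Correctness and worst-case statistical security are exactly as in~\cite{bbgn,gmpv}.

\subsection{Measures on Multi-sets}

Let $\B$ be the space of complex measures $\mu=\sum_Y\mu(Y)[Y]$ on finite multi-sets $Y$ over $\mathcal Y$ with $\|\mu\|=\sum_Y|\mu(Y)|<\infty$. Setting $[Y][Y']=[Y\uplus Y']$ makes $\B$ a commutative Banach algebra with unit $1=[\emptyset]$. We write $[y]$ for $[\{y\}]$. If $P_x\in\B$ is the law of $\mathcal R(x)$, then the law of the view is $\prod_iP_{x_i}$, and total variation distance is half the distance in norm.

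Absolute values and inequalities in $\B$ are pointwise, so $|\mu\mu'|\le|\mu||\mu'|$. For a power series $p$ we let $\|p\|$ be the sum of the absolute values of its coefficients. If $\|\mu\|\le1$ then $\|p(\mu)\|\le\|p\|$. The \emph{size generating function} $\mu\sz z=\sum_Y\mu(Y)z^{|Y|}$ is multiplicative in $\mu$.

\subsection{Observations About the Model}

\paragraph{Hidden message counts.} As in~\cite{gkmp,gkmps,cgkm}, the analyzer sees the total number of messages but not how many each user sent. Uneven loads are unavoidable. A protocol that never sends more than $K$ messages can be padded with blanks to send exactly $K$, so the bound of~\cite{gmpv} applies to $K$. Section~\ref{sec:discussion} describes what security remains if the counts leak.

\paragraph{Parallel shufflers.} Our protocols use one shuffler. Parallel shufflers, as considered in~\cite{bbgn}, can be emulated by labelling messages. Our lower bounds therefore cover them too.

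\section{Secure Summation in the Shuffle Model}

Table~\ref{tab:results} compares our bounds with earlier ones. We now state them precisely and describe the ideas behind them.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c}
Reference & Count & Messages per user & Range\\\hline
\cite{ikos} & fixed & $O(\sigma+\ell+\log n)$ & \\
\cite{bbgn,gmpv} & fixed & $O(1+(\sigma+\ell)/\log n)$ & \\
\cite{gmpv} & fixed & $\Omega(1+\sigma/\log(\sigma n)+\ell/\log n)$ & \\\hline
Theorem~\ref{thm:main} & average & $\Theta\big(1+\sigma/\sqrt n+\ell/\log(2+\frac{\sqrt n\ell}{\sigma+\ell})\big)$ & $\sigma\le n$\\
Theorem~\ref{thm:small} & average & $2-2/q+o(1)$ & $2\log (nq)\le\sigma\ll\sqrt{n/q^3}$\\
Theorem~\ref{thm:poly} & average & within $3+o(1)$ of $\ell/\log(n/\sigma^2)$ & $q=n^\alpha$, $\sigma=n^\beta$, $\beta<\frac12$
\end{tabular}
\caption{Bounds for secure summation over a group of order $q=2^\ell$.}\label{tab:results}
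\end{table}

\subsection{Our Results}

Define
\[
Z=\frac{\sqrt n\,\ell}{\sigma+\ell}\enspace,\qquad
\Lambda=1+\frac{\sigma}{\sqrt n}+\frac{\ell}{\log(2+Z)}\enspace.
\]

\begin{theorem}\label{thm:main}
For all $n\ge2$, all $\G$ and all $1\le\sigma\le n$ we have $m^*(n,\G,\sigma)=\Theta(\Lambda)$, with absolute implied constants. The upper bound holds for every $\sigma\ge1$. It is attained by a protocol whose messages are elements of $\G$ and which, on every input, sends $O(n\Lambda)$ messages in total except with probability $2^{-\sigma}$.
\end{theorem}

In the next two theorems $n\to\infty$, and $\G$ and $\sigma$ may depend on $n$.

\begin{theorem}\label{thm:small}
If $\sigma\ge2\log(nq)$ and $q^3\sigma^2=o(n)$, then $m^*(n,\G,\sigma)=2-2/q+o(1)$.
\end{theorem}

\begin{theorem}\label{thm:poly}
Fix $\alpha>0$ and $0<\beta<1/2$. If $q=n^{\alpha+o(1)}$ and $\sigma=n^{\beta+o(1)}$, then
\[
\frac{\alpha}{1-2\beta}-o(1)\ \le\ m^*(n,\G,\sigma)\ \le\ \left\lfloor\frac{\alpha}{1-2\beta}\right\rfloor+3+o(1)\enspace.
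\]
\end{theorem}

\paragraph{The protocol.} Expand each user's encoding in the characters of $\G$. The law of the view becomes a sum over all ways of assigning a character to each user. Terms in which all users have the same character depend only on the sum of the inputs. All leakage comes from the other terms, and with a constant number of additive shares these can be inverse polynomially large.

We multiply the encoding by \emph{filters}, one for each nontrivial character. A filter is a power series with constant term one and a zero of high order at one. Its product with a P\'olya blanket is exponentially small, and every leaking term either contains such a product or is already negligible.

The difficulty is that a filter has negative coefficients and is far from $1$ in norm, so the result is only a signed measure. It is nevertheless close to a distribution. The nonconstant terms of a filter describe bursts of messages, and a user's own shares hide in these bursts just as they hide in a crowd. This makes the negative part small, and multiplying by a geometric series then removes it exactly. Since this last step is a multiplication, the filters remain factors of the encoding.

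\paragraph{The lower bound.} Suppose each message is kept with a small probability and discarded otherwise. Each user's law is then close to the unit of $\B$, so we can divide by it and take logarithms. Security makes the logarithm an approximate homomorphism, up to a constant, from a finite group to a vector space. It must therefore be nearly independent of the input. When all messages are kept, correctness forces different inputs to have disjoint laws. We join the two situations by an analytic function on a disc and compare them using harmonic measure.

\section{Filtered Additive Sharing}\label{sec:protocol}

In this section and the next, $\mathcal Y=\G$. Proofs of the lemmas are given in the appendix.

\subsection{Characters and Additive Shares}

Let $\Sigma Y$ be the sum of the elements of $Y$. For a character $\chi$ of $\G$, define the \emph{twist} $\mu_\chi(Y)=\chi(\Sigma Y)\mu(Y)$. Twisting is an automorphism of $\B$, with $|\mu_\chi|=|\mu|$ and $(\mu_\chi)_\psi=\mu_{\chi\psi}$. We denote the trivial character by $1$ and put
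\[
u=\frac1q\sum_{y\in\G}[y]\enspace,\qquad \Pi_x\mu=\sum_\chi\overline{\chi(x)}\,\mu_\chi\enspace.
\]
Thus $u$ is the law of one uniform message, and $\Pi_x\mu$ is $q$ times the restriction of $\mu$ to $\{Y:\Sigma Y=x\}$. For example, $\Pi_x(u^b)$ is the law of $b$ additive shares of $x$.

Note that $u\sz z=z$ and $u_\chi\sz z=0$ for $\chi\ne1$. Hence, if a distribution $\mu$ is a multiple of $u$ in $\B$, then $(\Pi_x\mu)\sz z=\mu\sz z$. In that case $\Pi_x\mu$ is a distribution, and the number of messages has the same law under $\Pi_x\mu$ as under $\mu$.

The following lemma is the form in which we use the effect of hiding in a crowd.

\begin{lemma}\label{lem:mix}
For distinct characters $\chi_1,\dots,\chi_s$ and integers $k_1,\dots,k_s\ge0$,
\[
\|u_{\chi_1}^{k_1}\cdots u_{\chi_s}^{k_s}\|\le\binom{k_1+\dots+k_s}{k_1,\dots,k_s}^{-1/2}\enspace.
\]
\end{lemma}

\subsection{Filters and Covers}

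Fix an integer $T\ge1$ and let
\[
\rho=4^{-1/T}\enspace,\qquad g(z)=\frac{1-\rho}{1-\rho z}\enspace.
\]
For real $r>0$, the series $g^r$ is the generating function of a P\'olya distribution with mean $r\rho/(1-\rho)\le rT$. Also, $g(2^{1/T})=1+\sqrt\rho\le2$.

\begin{lemma}\label{lem:filter}
For all integers $T,d\ge1$ there is a real power series $f=1-h$, with $h(z)=\sum_{i\ge d}h_iz^i$, such that
\[
\sum_i|h_i|2^{i/T}\le2^{14d}\qquad\text{and}\qquad\|fg^r\|\le2^{(14-T)d}\quad\text{for all }r\ge4dT\enspace.
\]
\end{lemma}

Fix a number of shares $b\ge1$ and a \emph{burst} $\nu$. This is a distribution on multi-sets of size at most $M$ that is a multiple of $u$. The main example is $\nu=u^M$. Define
\begin{equation}\label{eq:F}
F=u^b\prod_{\chi\ne1}f(\nu_\chi)=u^b+\sum_{S}(-1)^{|S|}E_S\enspace,\qquad E_S=u^b\prod_{\chi\in S}h(\nu_\chi)\enspace,
\end{equation}
where $S$ ranges over nonempty sets of nontrivial characters. The measure $F$ is real, because complex conjugation permutes its factors. Put
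\[
\Gamma=1+\sum_S\|E_S\|\enspace,\qquad\eta=\Gamma\,2^{(14-T)d}\enspace.
\]

\begin{definition}
A \emph{cover} is a measure $J\ge0$ with $\|J\|<1$ and $|F-u^b|\le u^bJ$.
\end{definition}

Covers are constructed in Section~\ref{sec:upper}. Given one, we define
\[
\Phi=(1-\|J\|)\,F\,\sum_{k\ge0}J^k\enspace.
\]

\begin{lemma}\label{lem:positive}
The measure $\Phi$ is a probability distribution and a multiple of $u$. It satisfies
\[
\Phi\ge(1-\|J\|)u^b\qquad\text{and}\qquad\Phi\sz z=z^b\,\frac{1-\|J\|}{1-J\sz z}\enspace.
\]
Moreover, $\|g^r(\nu_\chi)\,\Phi_\psi\|\le\eta$ for all characters $\chi\ne\psi$ and all $r\ge4dT$.
\end{lemma}

\subsection{The Protocol}

The protocol has three further parameters: a probability $\gamma$, an integer $\kappa$ and a real $r>0$.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Local randomizer}, on input $x\in\G$.
\begin{enumerate}
\item With probability $\gamma$, become a \emph{blanket user} and submit a multi-set drawn from $\Pi_x\big(\Phi\,u^\kappa g^r(\nu)\big)$.
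\item Otherwise submit a multi-set drawn from $\Pi_x\Phi$.
\end{enumerate}
\textbf{Analyzer.} Return the sum of all messages.}}
\end{center}

Each user's messages add up to their input, so the output is always correct. By Lemma~\ref{lem:positive}, the cost is at most
\begin{equation}\label{eq:cost}
b+\frac{\sum_Y|Y|J(Y)}{1-\|J\|}+\gamma(\kappa+rTM)\enspace.
\end{equation}

\begin{lemma}\label{lem:security}
Condition on the set of blanket users. Suppose its size $j$ satisfies
\[
j\ge2\enspace,\qquad rj\ge8dT\enspace,\qquad\kappa\ge12+\frac{8\log(2q)}{\log j}\enspace.
\]
Then the views on any two inputs with the same sum are at total variation distance at most $2q\,2^{-j\kappa/8}+2nq^2\eta$.
\end{lemma}

\section{Communication Efficient Instantiations}\label{sec:upper}

It remains to find covers and choose parameters. We measure a cover in the weighted norm
\[
\|\mu\|_\omega=\sum_Y|\mu(Y)|\,\omega(|Y|)\enspace,\qquad\omega(k)=(1+k/b)\,2^{k/(TM)}\enspace,
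\]
which controls both the mean and the tail of the number of messages.

\begin{lemma}\label{lem:cover}
Suppose that for each $i\ge d$ we have $\nu^i=u^b\nu^{(i)}$ for a distribution $\nu^{(i)}$. Let
\[
\theta=q\,2^{14d}\,\sup_{i\ge d}\ \max_{\chi\ne1}\ (1+iM/b)\,\|u_\chi^b\,\nu^{(i)}\|\enspace.
\]
If $\theta\le1/4$, then $\Gamma\le2$ and there is a cover with $\|J\|_\omega\le2\theta$.
\end{lemma}

\subsection{The General Upper Bound}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take $\gamma=1$, $\nu=u^M$ and
\[
b=d=\kappa=\lceil20\Lambda\rceil,\quad M=\lceil2^{45}q^{3/b}\rceil,\quad
T=14+\left\lceil\frac{\sigma+2\ell+\log n+3}{b}\right\rceil,\quad r=\frac{8bT}{n}\enspace.
\]
For $i\ge b$ and $\chi\ne1$, Lemma~\ref{lem:mix} gives
\[
(1+iM/b)\,\|u_\chi^bu^{iM-b}\|\le\frac{2iM}{b}\binom{iM}{b}^{-1/2}\le2\left(\frac{iM}{b}\right)^{1-b/2}\le2M^{-b/3}\enspace.
\]
Thus $\theta\le2^{1-b}\le 1/4$. Lemma~\ref{lem:cover} gives $\Gamma\le2$ and a cover with $\|J\|_\omega\le1/2$.

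\emph{Security.} Since $Z\le\sqrt n$, we have $\log(2+Z)\le2\log n$, and so
\begin{equation}\label{eq:b}
b\ge20+20\sigma/\sqrt n+10\ell/\log n\enspace.
\end{equation}
Therefore Lemma~\ref{lem:security} applies with $j=n$. Its first term is at most $2^{-\sigma-1}$ because $nb/8\ge\sigma+\ell+2$. Its second term is at most $2^{-\sigma-1}$ by the choice of $T$.

\emph{Expected cost.} We claim that $T^2M=O(n)$. From $b\ge20\ell/\log(2+Z)$ we get $M=O((2+Z)^{1/6})$. Also $T=O(\log n+(\sigma+\ell)/b)$ and $M\log^2n=O(n)$. It remains to bound $M((\sigma+\ell)/b)^2$. If $Z<1$, then $M=O(1)$, and $(\sigma+\ell)/b=O(\sqrt n)$ by~\eqref{eq:b}. If $Z\ge1$, then $(\sigma+\ell)/b\le\sqrt n\log(2+Z)/Z$, and $(2+Z)^{1/6}\log^2(2+Z)/Z^2$ is bounded. This proves the claim. By~\eqref{eq:cost}, the cost is at most $3b+8bT^2M/n=O(\Lambda)$.

\emph{Total number of messages.} Let $\lambda=2^{1/(TM)}$. Since $\lambda^k-1\le k\lambda^k\ln\lambda$, we have $J\sz\lambda-\|J\|\le\|J\|_\omega\,b\ln\lambda$. We also have $J\sz\lambda\le1/2$. Hence
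\[
\frac{1-\|J\|}{1-J\sz\lambda}\le1+b\ln\lambda\le\lambda^b\enspace.
\]
By Lemma~\ref{lem:positive} and $g(\lambda^M)\le2$, the total number $K$ of messages satisfies $\Ex\lambda^K\le\lambda^{3bn}2^{8bT}$. Since $\sigma\le bT$, Markov's inequality gives $K\le3bn+9bT^2M=O(n\Lambda)$ except with probability $2^{-\sigma}$.
\end{proof}

\subsection{Vanishing Overhead}

For the sharper bounds we make the cover small and the blanket rare. By Lemma~\ref{lem:positive}, each user then sends ordinary additive shares with probability $1-o(1)$.

\begin{lemma}\label{lem:rare}
Let $b$ be fixed, $q\le n^{O(1)}$, $d=1$ and $T=\lceil\sigma+3\ell+\log n\rceil+31$. Suppose that $T^2M=o(n)$, that $\Gamma\le2^{15}q$, and that there is a cover with $\sum_Y(1+|Y|)J(Y)=o(1)$. Take $\gamma=n^{-1/2}$, $r=16T/\sqrt n$ and $\kappa$ a large enough constant. Then for large $n$ the protocol is $\sigma$-secure and has cost at most $b+o(1)$.
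\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:small}]
Take $b=2$, and $d,T$ as in Lemma~\ref{lem:rare}, so that $T=O(\sigma)$. Let $w=(n/(q^3\sigma^2))^{1/2}$, which tends to infinity. Put
\[
L=\lceil q^2w\rceil,\qquad v(z)=\frac1L\sum_{k=0}^{L-1}z^k,\qquad\xi=\prod_{y\in\G}v([y]),\qquad\nu=u^2\xi^2,\qquad M=2qL\enspace.
\]
For $\chi\ne1$ we have $u_\chi=\frac1q\sum_y\chi(y)([y]-1)$, and so $\|u_\chi\xi^i\|\le\|(1-z)v^i\|$. The coefficients of $v^i$ form the law of a sum of $i$ independent uniform variables on $\{0,\dots,L-1\}$. This law is unimodal, so $\|(1-z)v^i\|$ is twice its largest atom. That atom is $O(1/(L\sqrt i))$, uniformly in $L\ge2$ and $i\ge1$~\cite{mr}.

With $\nu^{(i)}=u^{2i-2}\xi^{2i}$ we obtain $\|u_\chi^2\nu^{(i)}\|=O(1/(iL^2))$. Hence $\theta=O(q^2/L)=o(1)$. Also $T^2M=O(n/w)=o(n)$. Lemmas~\ref{lem:cover} and~\ref{lem:rare} give a $\sigma$-secure protocol of cost $2+o(1)$.

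Finally, let users discard all messages equal to $0$. This preserves the sum, and it preserves security because it is a post-processing of the view. The law of the randomizer dominates $(1-o(1))\Pi_x(u^2)$, and each of two additive shares is zero with probability $1/q$. The cost thus drops to at most $2-2/q+o(1)$.
\end{proof}

For large groups, Lemma~\ref{lem:cover} loses too much by treating the characters separately. The next lemma uses cancellation between them to replace $q$ by about $\sqrt q$.

\begin{lemma}\label{lem:sharpcover}
Fix $b\ge3$, $\alpha>0$ and $c>\alpha/(b-2)$. Let $q\le n^{\alpha+o(1)}$, $d=1$, $T\le n$, $M=\lceil n^c\rceil$ and $\nu=u^M$. Then for large $n$ we have $\Gamma\le2^{15}q$, and there is a cover with $\sum_Y(1+|Y|)J(Y)=o(1)$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:poly}]
Let $b=\lfloor\alpha/(1-2\beta)\rfloor+3$. Then we can choose $c$ with $\alpha/(b-2)<c<1-2\beta$. With $T$ as in Lemma~\ref{lem:rare} we have $T^2M=n^{2\beta+c+o(1)}=o(n)$. Now apply Lemmas~\ref{lem:sharpcover} and~\ref{lem:rare}.
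\end{proof}

\section{Lower Bounds}\label{sec:lower}

All our lower bounds follow from the next theorem.

\begin{theorem}\label{thm:lower}
Let $1\le\sigma\le n$. Every $\sigma$-secure summation protocol of finite cost $m$ satisfies the following.
\begin{enumerate}
\item[(i)] $m\ge\max\{1,\ \ell/(10\log n)\}$.
\item[(ii)] $\sigma\le25\,m\sqrt n$.
\item[(iii)] If $\sigma>9\ell$ and $m\le\ell/4$, then $\sigma^2\le1800\,nm\ell\,(2/q)^{1/m}$.
\item[(iv)] If $\sigma\ge2\log(nq)$, then $m\ge2(q-1)/(q+80/\sqrt n)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main}--\ref{thm:poly}]
For Theorem~\ref{thm:main}, parts (i) and (ii) give the first two terms of $\Lambda$. For the third term there are three cases. If $\sigma\le9\ell$, then $Z\ge\sqrt n/10$ and (i) suffices. If $m>\ell/4$, there is nothing to prove. Otherwise $\ell\ge4m\ge4$, and (iii) gives
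\[
2^{3\ell/(4m)}\le(q/2)^{1/m}\le450\,n\ell^2/\sigma^2\le556\,Z^2\enspace.
\]
Hence $m=\Omega(\ell/\log(2+Z))$.

Part (iv) gives the lower bound in Theorem~\ref{thm:small}. For Theorem~\ref{thm:poly} we may assume $m\le\alpha/(1-2\beta)$. Then (iii) applies for large $n$ and yields $2\beta\le1-\alpha/m+o(1)$.
\end{proof}

\subsection{Proof Outline}

Let $P_x$ be the law of $\mathcal R(x)$. The supports of the $P_x$ are pairwise disjoint. Indeed, a multi-set in two of them, completed by fixed outputs of the other users, would give a view that has positive probability under two different sums. In particular, at most one input can produce the empty multi-set, and $m\ge1$.

For complex $s,t$ with $|s|+|t|\le1$, define
\[
\Psi_x(s,t)=\sum_YP_x(Y)\prod_{y\in Y}(s+t[y])\ \in\B\enspace.
\]
The substitution $[y]\mapsto s+t[y]$ is a homomorphism of $\B$ that does not increase norms. The measure $\Psi_x(1-p,p)$ is the law obtained by keeping each message with probability $p$. Telescoping the product, whose factors have norm at most one, gives
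\begin{equation}\label{eq:lip}
\|\Psi_x(s,t)-1\|\le m(|1-s|+|t|)\enspace,\qquad\|\Psi_x(s,t)-P_x\|\le m(|s|+|1-t|)\enspace.
\end{equation}

The first lemma turns the security of the joint view into a statement about a single user, valid near $(s,t)=(1,0)$. The second carries this statement away from that point.

\begin{lemma}\label{lem:local}
If $|s|+|t|\le1$ and $|1-s|+|t|\le\sigma/(8nm)$, then for all $x\in\G$,
\[
\|\Psi_x(s,t)-\Psi_0(s,t)\|\le5\cdot2^{-3\sigma/4}\enspace.
\]
\end{lemma}

\begin{lemma}\label{lem:propagate}
Let $0<a\le1/2$ and $0\le\tau<1$. Put $\zeta=a(1+\tau)$, $s=(1-\zeta)^2$ and $t=\frac{1-a}{a}\zeta^2$. Then $s+t\le1$ and, for all $x\in\G$,
\[
\log\frac{5}{\|\Psi_x(s,t)-\Psi_0(s,t)\|}\ \ge\ \frac{3\sigma(1-\tau)}{8}\,\min\left\{1,\frac{\sigma}{32\pi nma}\right\}\enspace.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) This is the counting argument of~\cite{gmpv} combined with Markov's inequality. Let $V=\mathcal V(\vec0)$, and let $\vec x$ be any of the $q^{n-1}$ inputs with sum zero. Since $\sigma\ge1$, with probability at least $1/4$ the multi-set $V$ lies in the support of $\mathcal V(\vec x)$ and has size at most $4nm$. Such a multi-set can be divided among the users in at most $n^{4nm}$ ways, and each division is consistent with at most one input. Thus $n^{4nm}\ge q^{n-1}/4$, which gives $m\ge\ell/(8\log n)-1/4$. Together with $m\ge1$ this proves (i).

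(ii) Apply Lemma~\ref{lem:propagate} with $a=1/2$ and $\tau=1-1/(2m)$. Then $\zeta=1-1/(4m)$ and $|s|+|1-t|=1/(2m)$. For $x\ne0$ we have $\|P_x-P_0\|=2$, so~\eqref{eq:lip} gives $\|\Psi_x-\Psi_0\|\ge1$. Therefore $\log5\ge3\sigma^2/(256\pi nm^2)$, which implies (ii).

(iii) Let $p=(2/q)^{1/m}$. Since $1\le m\le\ell/4$, we have $p\le1/8$. Choose $a\le1/2$ with $a(1-a)=p$, so that $a\le2p$, and take $\tau=0$. Then $t=p$, and every $\Psi_x$ is a nonnegative measure of mass at most one.

Let $U_x$ be the support of $P_x$. Keeping only the terms in which all messages survive, and using Jensen's inequality, we get
\[
\Psi_x(U_x)\ge\Ex\,p^{|\mathcal R(x)|}\ge p^m=2/q\enspace.
\]
The sets $U_x$ are disjoint, so $\Psi_0(U_x)\le1/q$ for some $x$. For this $x$ we have $\|\Psi_x-\Psi_0\|\ge1/q$, and Lemma~\ref{lem:propagate} gives
\[
\frac{10\ell}{3}\ge\log(5q)\ge\frac{3\sigma}{8}\min\left\{1,\frac{\sigma}{64\pi nmp}\right\}\enspace.
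\]
As $\sigma>9\ell$, the minimum is not $1$. Rearranging proves (iii).

(iv) Apply Lemma~\ref{lem:local} at $(1-p,p)$ with $p=\sigma/(16nm)$. Let $A_x$ be the set of one-element multi-sets in the support of $P_x$. Then $\Psi_x(A_x)\ge pP_x(A_x)$. The sets $A_x$ are disjoint, and some message survives with probability at most $pm$, so $\sum_x\Psi_0(A_x)\le pm$. Hence
\[
\sum_xP_x(A_x)\le m+\frac{5q\,2^{-3\sigma/4}}{p}\le m\left(1+\frac{80}{\sqrt n}\right)\enspace.
\]
At least $q-1$ inputs never produce the empty multi-set, and each of them has $P_x(A_x)\ge2-m$. Thus $(q-1)(2-m)\le m(1+80/\sqrt n)$, which is (iv).
\end{proof}

\section{Discussion}\label{sec:discussion}

We have determined the average number of messages needed for secure summation in the shuffle model. With a linear number of messages in total, the attainable security parameter is exponentially larger than with a fixed number of messages per user.

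\emph{Private and vector summation.} The reduction of~\cite{bbgn} from private real summation runs the secure randomizer once per user, over a group of order $\lceil2n^{3/2}\rceil$. Fix $\epsilon$ and $0<\beta<1/8$. Theorem~\ref{thm:poly} then gives $(\epsilon,2^{-n^\beta})$-differential privacy and constant mean squared error with $4+o(1)$ messages on average. For privacy alone the protocol of~\cite{gkmps} is cheaper. The additional guarantee here is that the view can be simulated from the noisy sum with error $2^{-n^\beta}$.

For vectors in $\Z_Q^D$, one can run the protocol on each coordinate with labelled messages and security parameter $\sigma+\log D$. If $Q=n^{\Theta(1)}$ and $D\le n^{O(1)}$, this gives error $2^{-n^{0.49}}$ with average communication within a constant factor of the length of the input.

\emph{Leaked message counts.} In the protocol of Theorem~\ref{thm:main}, a user draws a multi-set $C$ from $\Phi\,g^r(\nu)$, independently of their input $x$. They then send $C$ together with $b$ additive shares of $x-\Sigma C$. Even if every user's $C$ is revealed, the security of the IKOS protocol with $b$ shares remains.

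\emph{Limitations and open questions.} Our results are information-theoretic and asymptotic. The constants in the construction are large, and we have not bounded the time needed to sample from the randomizer. Finding a practical version is the main open question. The lower bounds assume a common randomizer and exact correctness, as in~\cite{bbgn,gmpv}, and are proved for $\sigma\le n$. It would also be interesting to close the additive gap in Theorem~\ref{thm:poly}, and to find the best security under simultaneous limits on the average and the maximum number of messages.

\appendix

\section{Analysis of the Protocol}

\subsection{Mixing and filtering}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $k=\sum_ik_i$ and let $N$ be the multinomial coefficient. There are $N$ sequences $(\psi_1,\dots,\psi_k)$ in which each $\chi_i$ occurs $k_i$ times. For each of them, consider the measure on $\G^k$ with density $\prod_j\psi_j(y_j)$ relative to the uniform distribution. Forgetting the order of the coordinates maps this measure to $\prod_iu_{\chi_i}^{k_i}$, and so the same holds for the average of the $N$ measures. The densities are distinct characters of $\G^k$ and hence orthonormal. Their average has $L^2$ norm $N^{-1/2}$, and thus $L^1$ norm at most $N^{-1/2}$.
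\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Write $\|p\|_T=\sum_i|p_i|2^{i/T}$. This norm is submultiplicative and dominates $\|p\|$. Let
\[
B(z)=\frac{1-z}{1-\rho z}=\frac{1-g(z)}{\rho}\enspace,\qquad\varphi(z)=(1-z)^2B(z)^T\enspace.
\]
Then $\varphi(0)=1$ and $\varphi'=-2(1-z)B^T-T(1-\rho)B^{T+1}$.

Consider the circle $|z|=\rho^{-1/2}=2^{1/T}\le2$, which lies inside the disc of convergence. There $|1-\rho z|=\sqrt\rho\,|1-z|$, so $|B|=2^{1/T}$. Since $T(1-\rho)\le\ln4$, we get $|z\varphi'|\le2(12+4\ln4)\le36$ on this circle. Parseval's identity gives $\sum_ii^2\varphi_i^24^{i/T}\le36^2$. By Cauchy--Schwarz, $\|1-\varphi\|_T\le36\pi/\sqrt6\le47$, and so $\|\varphi\|_T\le48$.

Define
\[
f=\sum_{j=d}^{2d-1}\binom{2d-1}{j}\varphi^j(1-\varphi)^{2d-1-j}\enspace.
\]
Then $h=1-f$ is the same sum over $0\le j<d$. It is divisible by $(1-\varphi)^d$, and hence by $z^d$. Moreover $\|h\|_T\le95^{2d-1}\le2^{14d}$.

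For the second bound, the ratio of the $k$th coefficients of $g^5$ and $g^4$ is $(1-\rho)(k+4)/4$. Under the distribution $g^4$ this ratio has mean $1$ and variance $\rho/4$. Therefore $\|(1-g)g^4\|\le1/2$, and $\|(1-g)^{dT}g^r\|\le2^{-dT}$ for $r\ge4dT$. Now $f=\varphi^dQ$ with $\|Q\|\le48^{-d}95^{2d}$, and $\varphi^d=4^d(1-z)^{2d}(1-g)^{dT}$. We conclude that
\[
\|fg^r\|\le48^{-d}\,95^{2d}\,16^d\,2^{-dT}\le2^{(14-T)d}\enspace.\qedhere
\]
\end{proof}

\subsection{Positivity}

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
The definition of a cover gives $F\ge u^b(1-J)$. Multiplying by the nonnegative measure $\sum_kJ^k=(1-J)^{-1}$ gives $\Phi\ge(1-\|J\|)u^b\ge0$. It is clear from~\eqref{eq:F} that $\Phi$ is a multiple of $u$.

Since $\nu$ is a multiple of $u$, we have $\nu_\chi\sz z=0$ for $\chi\ne1$. Hence $F\sz z=z^bf(0)^{q-1}=z^b$, which gives the formula for $\Phi\sz z$. Setting $z=1$ shows that $\Phi$ has mass one.

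For the last claim, twisting by $\psi^{-1}$ reduces to the case $\psi=1$ and $\chi\ne1$. Then
\[
g^r(\nu_\chi)\,\Phi=(fg^r)(\nu_\chi)\cdot\Big(u^b+\sum_{S\not\ni\chi}(-1)^{|S|}E_S\Big)\cdot(1-\|J\|)\sum_kJ^k\enspace.
\]
The three factors have norms at most $2^{(14-T)d}$, $\Gamma$ and $1$.
\end{proof}

\subsection{Security}

\begin{proof}[Proof of Lemma~\ref{lem:security}]
Let $H$ be the set of blanket users. Expanding $\Pi_{x_i}$ for $i\in H$, the law of the view is
\begin{equation}\label{eq:expand}
\sum_{\vec\chi}\ \prod_{i\in H}\Big(\overline{\chi_i(x_i)}\;\Phi_{\chi_i}\,u_{\chi_i}^\kappa\,g^r(\nu_{\chi_i})\Big)\prod_{i\notin H}\Pi_{x_i}\Phi\enspace,
\end{equation}
where $\vec\chi=(\chi_i)_{i\in H}$ ranges over tuples of characters. Every factor has norm at most one.

Let $N(\vec\chi)$ be the number of distinct rearrangements of $\vec\chi$. Concatenating $\kappa$ rearrangements shows that the multinomial coefficient with all multiplicities scaled by $\kappa$ is at least $N(\vec\chi)^\kappa$. Lemma~\ref{lem:mix} thus gives
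\begin{equation}\label{eq:N}
\Big\|\prod_{i\in H}u_{\chi_i}^\kappa\Big\|\le N(\vec\chi)^{-\kappa/2}\enspace.
\end{equation}
There are at most $q^kj^{k-1}$ multiplicity vectors that use exactly $k$ characters. Each corresponds to $N$ tuples, where $N\ge j!/(j-k+1)!\ge j^{(k-1)/2}$. The last inequality holds because the largest $k-1$ factors of $j!$ have geometric mean at least $(j!)^{1/j}\ge\sqrt j$. By the assumption on $\kappa$,
\begin{equation}\label{eq:sumN}
\sum_{\vec\chi}N(\vec\chi)^{-\kappa/4}\le q\sum_{k\ge1}\big(q\,j^{3/2-\kappa/8}\big)^{k-1}\le2q\enspace.
\end{equation}
We split the terms of~\eqref{eq:expand} into three classes.

\emph{No character occurs more than $j/2$ times.} List the positive multiplicities as $n_1\ge n_2\ge\cdots$. Then
\[
N(\vec\chi)=\prod_{k\ge2}\binom{n_1+\dots+n_k}{n_k}\ge\prod_{k\ge2}2^{n_k}\ge2^{j/2}\enspace.
\]
By~\eqref{eq:N} and~\eqref{eq:sumN}, these terms have total norm at most $2q\,2^{-j\kappa/8}$.

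\emph{Some $\chi$ occurs more than $j/2$ times, and some $\psi\ne\chi$ also occurs.} Besides the product in~\eqref{eq:N}, such a term contains $g^{r'}(\nu_\chi)\Phi_\psi$ with $r'\ge rj/2\ge4dT$. By Lemma~\ref{lem:positive} and~\eqref{eq:sumN}, these terms have total norm at most $2q\eta$.

\emph{All the characters equal $\chi$.} Such a term contains $g^{rj}(\nu_\chi)$. By Lemma~\ref{lem:positive},
\[
\big\|g^{rj}(\nu_\chi)\big(\Pi_{x_i}\Phi-\overline{\chi(x_i)}\,\Phi_\chi\big)\big\|\le q\eta\enspace.
\]
We may therefore replace the factors $\Pi_{x_i}\Phi$ by $\overline{\chi(x_i)}\,\Phi_\chi$ one at a time. Over all $q$ terms of this class, the total error is at most $nq^2\eta$.

Consequently the law of the view is within $2q\,2^{-j\kappa/8}+2nq^2\eta$ in norm of
\[
\sum_\chi\overline{\chi(x_1+\dots+x_n)}\;\Phi_\chi^n\,u_\chi^{\kappa j}\,g^{rj}(\nu_\chi)\enspace.
\]
This measure depends on the inputs only through their sum. The lemma follows from the triangle inequality, since total variation distance is half the norm.
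\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
The set of blanket users is independent of the inputs. By a Chernoff bound, its size is at least $\sqrt n/2$ except with probability $e^{-\sqrt n/8}$. In that case Lemma~\ref{lem:security} applies, since $q\le n^{O(1)}$ and $\kappa$ is large enough. The total variation distance is at most
\[
e^{-\sqrt n/8}+2q\,2^{-\kappa\sqrt n/16}+2^{30-T}nq^3\enspace.
\]
The last term is at most $2^{-\sigma-1}$ by the choice of $T$. So is the sum of the first two for large $n$, because $\sigma+\ell\le T=o(\sqrt n)$. By~\eqref{eq:cost}, the cost is at most $b+o(1)+\kappa/\sqrt n+16T^2M/n=b+o(1)$.
\end{proof}

\section{Construction of Covers}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Fix $S=\{\chi_1,\dots,\chi_s\}$ in some order and put $\chi_0=1$. For $i_1,\dots,i_s\ge d$, pass $b$ messages from each burst to the next one:
\[
u^b\prod_{k=1}^s\nu_{\chi_k}^{i_k}=u_{\chi_s}^b\prod_{k=1}^s\Big(u_{\chi_{k-1}}^b\,\nu^{(i_k)}_{\chi_k}\Big)\enspace.
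\]
Since $|u_{\chi_s}^b|=u^b$, it follows that $|E_S|\le u^bJ_S$, where
\[
J_S=\prod_{k=1}^s\ \sum_{i\ge d}|h_i|\,\big|u_{\chi_{k-1}}^b\,\nu^{(i)}_{\chi_k}\big|\enspace.
\]
The measure $|u_{\chi_{k-1}}^b\nu^{(i)}_{\chi_k}|$ is dominated by $\nu^i$, so it is supported on multi-sets of size at most $iM$. Twisting by $\chi_k^{-1}$ shows that its norm is $\|u_\psi^b\nu^{(i)}\|$, where $\psi=\chi_{k-1}\chi_k^{-1}\ne1$. Since $\omega(iM)=(1+iM/b)2^{i/T}$, Lemma~\ref{lem:filter} shows that each factor of $J_S$ has weighted norm at most $\theta/q$.

The weighted norm is submultiplicative, because $\omega(k+k')\le\omega(k)\omega(k')$. So $J=\sum_SJ_S$ satisfies
\[
\|J\|\le\|J\|_\omega\le(1+\theta/q)^{q-1}-1\le e^\theta-1\le2\theta\enspace.
\]
Thus $J$ is a cover, and $\Gamma\le1+\|J\|\le2$.
\end{proof}

The second construction needs a moment bound for subset sums.

\begin{lemma}\label{lem:subset}
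Fix $b\ge1$ and an even integer $p\ge2$. Let $k\ge b$ and $q\le k^b$. For $x\in\G$ and $\vec y\in\G^k$, put
\[
D_x(\vec y)=\binom kb^{-1}\sum_{I\subseteq[k],\,|I|=b}\ \sum_{\chi\ne1}\chi\Big(x-\sum_{i\in I}y_i\Big)\enspace.
\]
For uniform $\vec y$ we have $\Ex\max_x|D_x(\vec y)|=O_{b,p}(q^{1/2+1/p}k^{-b/2})$.
\end{lemma}

\begin{proof}
The variable $D_x$ is real. Expand $\Ex D_x^p$ as a sum over sets $I_1,\dots,I_p$ and nontrivial characters $\chi_1,\dots,\chi_p$. The expectation of a term has modulus at most one, and it vanishes unless
\begin{equation}\label{eq:vertex}
\prod_{j:\,i\in I_j}\chi_j=1\qquad\text{for every }i\in[k]\enspace.
\end{equation}
In particular, every index in the union of the sets must be covered at least twice. So the size $e$ of the union is at most $bp/2$.

Given the sets, choose a minimal subfamily with the same union. It has at least $e/b$ members, and each member contains an index that lies in no other member. By~\eqref{eq:vertex}, the characters outside the subfamily determine those inside it. Hence at most $q^{p-e/b}$ tuples of characters contribute. There are $O_{b,p}(k^e)$ tuples of sets whose union has size $e$, and
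\[
k^eq^{p-e/b}=q^p(k^b/q)^{e/b}\le(qk^b)^{p/2}\enspace.
\]
Thus $\Ex D_x^p=O_{b,p}((q/k^b)^{p/2})$. The lemma follows from $\Ex\max_x|D_x|\le(\sum_x\Ex D_x^p)^{1/p}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sharpcover}]
We first treat all sets of size one together. We have
\[
\sum_{|S|=1}E_S=\sum_{i\ge1}h_i\sum_{\chi\ne1}u^bu_\chi^{iM}\enspace.
\]
For $k=iM$, write $u^bu_\chi^k=u_\chi^b\cdot(u^bu_\chi^{k-b})$ and symmetrize the second factor as in the proof of Lemma~\ref{lem:mix}. This shows that $\sum_{\chi\ne1}u^bu_\chi^k$ is the image, under forgetting the order, of the measure on $\G^b\times\G^k$ whose density at $(\vec y\,',\vec y)$ is $D_{\Sigma\vec y\,'+\Sigma\vec y}(\vec y)$.

Let $W_k$ be the image of the measure on $\G^k$ with density $\max_x|D_x(\vec y)|$. Then $|\sum_{\chi\ne1}u^bu_\chi^k|\le u^bW_k$. Put $J'=\sum_i|h_i|W_{iM}$. For large $n$ we have $M\ge b$ and $q\le M^b$, so Lemmas~\ref{lem:subset} and~\ref{lem:filter} give
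\[
\sum_Y(1+|Y|)J'(Y)=O_{b,p}\big(q^{1/2+1/p}M^{1-b/2}\big)\enspace.
\]
Since $c(b-2)>\alpha$, this is $o(1)$ for a large enough constant $p$.

Next let $S=\{\chi_1,\dots,\chi_s\}$ with $s\ge2$, and put $J_S=|\prod_{\chi\in S}h(u_\chi^M)|$, so that $|E_S|\le u^bJ_S$. For all $i_1,\dots,i_s\ge1$, Lemma~\ref{lem:mix} gives
\[
\Big\|\prod_ku_{\chi_k}^{i_kM}\Big\|\le\Big\|\prod_ku_{\chi_k}^{M}\Big\|\le2^{-(s-1)M/2}\le2^{-sM/4}\enspace.
\]
Lemma~\ref{lem:filter} gives $\sum_i|h_i|(1+iM)=O(TM)$. Since the weight $1+|Y|$ is submultiplicative, $J''=\sum_{|S|\ge2}J_S$ satisfies
\[
\sum_Y(1+|Y|)J''(Y)\le\sum_{s\ge2}\big(O(qTM)\,2^{-M/4}\big)^s=o(1)\enspace.
\]
Thus $J=J'+J''$ is the required cover, and $\Gamma\le1+2^{14}q+\|J''\|\le2^{15}q$.
\end{proof}

\section{Lemmas for the Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\varepsilon=\sigma/(8n)\le1/8$ and omit the arguments $(s,t)$. By~\eqref{eq:lip}, $\|\Psi_x-1\|\le\varepsilon$ for all $x$. So $\Psi_0$ is invertible, with $\|\Psi_0^{-1}\|\le(1-\varepsilon)^{-1}\le4^\varepsilon$.

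The inputs $(x,y,0,\dots,0)$ and $(x+y,0,\dots,0)$ have the same sum, and therefore
\[
\|P_0^{n-2}(P_xP_y-P_{x+y}P_0)\|\le2\cdot2^{-\sigma}\enspace.
\]
Apply the substitution $[y']\mapsto s+t[y']$ to every message $y'$. Then multiply by $\Psi_0^{-(n-2)}$, whose norm is at most $4^{\varepsilon n}=2^{\sigma/4}$. This gives
\[
\|\Psi_x\Psi_y-\Psi_{x+y}\Psi_0\|\le2\cdot2^{-3\sigma/4}\enspace.
\]

Define $L_x=\ln\Psi_x$ by the power series of the logarithm. Both products above are within $(1+\varepsilon)^2-1<1/2$ of the unit, and the logarithm is $2$-Lipschitz on that ball. Since $\B$ is commutative, their logarithms are $L_x+L_y$ and $L_{x+y}+L_0$. Hence
\[
\|L_x+L_y-L_{x+y}-L_0\|\le4\cdot2^{-3\sigma/4}\enspace.
\]
Average over $y\in\G$. The terms $L_y$ and $L_{x+y}$ cancel, leaving $\|L_x-L_0\|\le4\cdot2^{-3\sigma/4}$. Finally, $\|L_x\|\le\ln(8/7)$ for all $x$, and the exponential is $(8/7)$-Lipschitz on that ball. As $32/7<5$, the lemma follows.
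\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:propagate}]
On the closed disc $|z-a|\le a$, put $s(z)=(1-z)^2$ and $t(z)=\frac{1-a}{a}z^2$. There $|z|^2\le2a\operatorname{Re}z$ and $|z|\le2a$, so
\begin{align*}
|s(z)|+|t(z)|&=1-2\operatorname{Re}z+|z|^2/a\le1\enspace,\\
|1-s(z)|+|t(z)|&\le2|z|+|z|^2/a\le4|z|\enspace.
\end{align*}
The function $\Delta(z)=(\Psi_x-\Psi_0)(s(z),t(z))$ is a uniform limit of $\B$-valued polynomials on this disc, and $\|\Delta(z)\|\le2$. Choose a linear functional of norm one that attains the norm of $\Delta(\zeta)$, and let $\phi(z)$ be its value on $\Delta(z)/5$. Then $\phi$ is analytic in the open disc and continuous on its closure, and $|\phi|\le1$.

Parametrize the boundary by $z=a(1-e^{i\vartheta})$ with $|\vartheta|\le\pi$, so that $|z|\le a|\vartheta|$. By Lemma~\ref{lem:local}, $\log|\phi|\le-3\sigma/4$ on the arc $|\vartheta|\le\sigma/(32nma)$. This arc makes up a fraction $\min\{1,\sigma/(32\pi nma)\}$ of the circle.

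The function $\log|\phi|$ is subharmonic, so $\log|\phi(\zeta)|$ is at most the Poisson integral of its boundary values. The point $\zeta$ is at distance $\tau a$ from the centre, so its Poisson kernel is everywhere at least $(1-\tau)/(1+\tau)\ge(1-\tau)/2$. Therefore
\[
\log\frac{\|\Delta(\zeta)\|}{5}\le-\frac{3\sigma}{4}\cdot\frac{1-\tau}{2}\cdot\min\left\{1,\frac{\sigma}{32\pi nma}\right\}\enspace.\qedhere
\]
\end{proof}

\end{document}
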